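# Approximation Schemes for Multi-Mode Freight Consolidation on a Single Lane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the consolidation of splittable orders with time windows on a lane served by several transportation modes. Lead times, truck capacities and prices may vary arbitrarily between departures, any number of trucks can be hired for a departure, and orders may also travel by less-than-truckload. For every fixed number of modes we give a polynomial-time approximation scheme. For an unrestricted timetable we give a quasi-polynomial-time approximation scheme. Both schemes are deterministic, accept data encoded in binary, and violate no deadline or capacity. We also show that two modes with unequal capacities admit no fully polynomial scheme unless P = NP.

# 1 Introduction

A shipper with heavy traffic between two points rarely has only one way to move it. It can hire single-driver trucks, faster team-driven trucks or intermodal containers, and it can hand individual orders to a less-than-truckload (LTL) carrier. Prices and equipment change from day to day. Every order must arrive on time, and the savings come from letting orders share vehicles.

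As an example, suppose that an urgent order forces the shipper to pay for a fast truck. The space left on this truck may allow it to cancel a slow truck that would have left earlier and arrived later. Whether this works depends on the exact weights of the orders on the slow truck, and on which of them can move to other trucks. Once trucks overtake one another, they have no natural sequence in which to make these decisions.

Geng and Klabjan (2014) formulated the single-lane problem. For one mode they showed that it is NP-hard with day-dependent capacities and polynomially solvable with equal capacities. For two modes they treated special cases with equal capacities and left the general case open. We ask whether a plan of nearly minimum cost can be computed efficiently, with the service level intact, when modes, capacities and prices are all allowed to vary.

We make three contributions. First, we give a polynomial-time approximation scheme (PTAS) for every fixed number of modes. It covers both the general single-mode model and the general two-mode model of Geng and Klabjan. Second, we give a quasi-polynomial-time scheme for arbitrary timetables. Third, we show that with two modes and unequal capacities the PTAS cannot be made fully polynomial unless P = NP. We know of no published approximation scheme for two modes, even with equal capacities.

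The schemes rest on two facts. Some optimal assignment of orders to trucks can be drawn in the plane without crossings, so it can be cut into parts that share few trucks. In addition, a few cheap extra trucks create enough slack to describe, with few bits, how the shared capacity is divided. The second fact lets us keep capacities exact when the numbers are exponentially large.

Like Geng and Klabjan, we assume that orders can be split and that the supply of trucks is unlimited. Both assumptions are used in the proofs. The exponents are large, so the results concern what is computable and do not give a practical dispatching rule.

Section 2 reviews related work, and Section 3 gives the model and the main theorem. Section 4 proves the decomposition results, which are used by the dynamic program of Section 5. Section 6 discusses hard cases.

# 2 Literature Review

Much of the single-lane literature, such as Speranza and Ukovich (1994), balances inventory and transportation costs under constant demand. With deadlines and one mode, the problem is capacitated interval stabbing. Even et al. (2008) solve it by a dynamic program, which takes pseudo-polynomial time when weights are encoded in binary. Baptiste (2000) gives related dynamic programs for batching identical jobs. Nonner (2010) gives a PTAS for an interval batching problem with constant batch capacity. These algorithms use the linear order of the dispatch times.

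Our problem is also a capacitated covering problem, for which the greedy algorithm has a logarithmic ratio (Wolsey 1982). On planar graphs, Kao and Chen (2010) give a pseudo-polynomial approximation scheme for capacitated domination, and Becker (2016) gives a PTAS for the unweighted case with bounded capacities and demands. Lampis and Vasilakis (2026) give a scheme for planar capacitated vertex cover. In these papers the planar graph is part of the input. In our problem the compatibility graph can be dense, and only an unknown optimal solution is planar. Rounding the numbers in a dynamic programming table is a known device (Lampis 2014), but by itself it leads to violated capacities.

Methodologically, the closest work is the geometric separator framework of Adamaszek et al. (2019), which Mustafa et al. (2015) extended to uncapacitated weighted covering. Section 4.2 follows this framework and uses the sampling argument of Haussler and Welzl (1987). We also use Monge's uncrossing argument, the fundamental cycles of Lipton and Tarjan (1979), and the shifting technique of Hochbaum and Maass (1985). The main new ingredient is the treatment of shared capacity in Section 5.

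# 3 Problem Setting and Formulations

A *service* is an offer of trucks with a given capacity and price. We use the following notation, where all data are integers.

- $J$, $I$: the sets of orders and services
- $r_j$, $t_j$: placement day and delivery deadline of order $j$
- $d_j\ge1$: weight of order $j$
- $C_i\ge1$, $e_i\ge1$: capacity and cost of one truck of service $i$
- $n$: length of the binary encoding of the instance, padded so that $n\ge |I|+|J|+3$

A *scheduled* service $i$ has a departure day $k_i$ and a lead time $l_i$. It can carry order $j$ if $r_j\le k_i$ and $k_i+l_i\le t_j$. A *dedicated* service can carry only one specified order. For example, an LTL rate for an order is a dedicated service of capacity 1. We assume that every order can be carried by some service.

A scheduled service *overtakes* another if it leaves strictly later and arrives strictly earlier. A *mode* is a set of scheduled services none of which overtakes another. Let $m\ge1$ be the least number of modes into which the scheduled services can be partitioned. It is the length of a longest overtaking chain and is easy to compute.

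## 3.1 Model and main result

Let $y_i$ be the number of trucks of service $i$. If $i$ can carry $j$, let $x_{ji}$ be the weight of $j$ sent on $i$. The model is

$$\min \sum_i e_iy_i \tag{1}$$

$$\sum_i x_{ji}=d_j \qquad j\in J \tag{2}$$

$$\sum_j x_{ji}\le C_iy_i \qquad i\in I \tag{3}$$

$$\mathbf x,\mathbf y \text{ nonnegative integers.} \tag{4}$$

We denote its optimal value by OPT.

**Theorem 1.** *For $0<\epsilon\le1$, a deterministic algorithm finds a feasible solution of (1)–(4) of cost at most $(1+\epsilon)\mathrm{OPT}$ in time*

$$n^{\,2^{O(1/\epsilon)}\min\{m^2,\ \log^{10}n\}}.$$

For fixed $\epsilon$, the time is polynomial when $m$ is fixed and quasi-polynomial in general. The theorem also gives polynomial time for some timetables with many modes.

**Corollary 1.** *If the scheduled services have a bounded number of distinct capacities and their costs lie within a bounded ratio, there is a PTAS for any number of modes.*

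*Proof.* Group the scheduled services into $O(1/\epsilon)$ classes, each with one capacity and with costs within a factor $1+\epsilon$. Raise each cost to the largest in its class. A service overtaken by one of its own class is now redundant. After these services are deleted, every class is a mode, and Theorem 1 applies. □

In the remainder, $\delta=\epsilon/7$, so that $(1+\delta)^3\le1+\epsilon$.

## 3.2 A planar formulation

Number the scheduled services $1,2,\dots$ lexicographically by departure day and arrival day. Place service $i$ and order $j$ at the points

$$\Big(k_i+\frac{i}{4n},\ -k_i-l_i-\frac{i}{4n}\Big)\qquad\text{and}\qquad\Big(r_j-\frac12,\ -t_j-\frac12\Big).$$

A point *dominates* another if both of its coordinates are larger. A scheduled service can carry an order exactly when it dominates the order. A service dominates another only if it overtakes it, so a domination chain contains at most $m$ services.

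Enclose the points in a large triangle. The points and the three corners are the *sites*. We perturb them by less than $1/(16n)$ so that no three are collinear and no two lie on a vertical line. This can be done one site at a time on a polynomially fine grid, and it preserves the statements above.

A *convoy* consists of $\lfloor(1+\delta)^a\rfloor\le 2^{n+1}$ trucks of one service, where $a\ge0$ is an integer. There are $O(n^2/\delta)$ types of convoy. We write $C_p$ and $e_p$ for the total capacity and cost of convoy $p$.

A *plan* $P$ is a collection of convoys with integer loads $x_{jp}$ that ship every order exactly and respect compatibility and capacity. Its cost is $e(P)$. A *leg* is a pair $(j,p)$ with $x_{jp}>0$, and convoys without legs are discarded. A leg of a scheduled convoy is drawn as the segment between its two sites. To *duplicate* a convoy means to replace it by several of the same type and distribute its legs among them.

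For a vector $u$ with positive coordinates let $c(u)=u_2^2/u_1$. For a compatible pair let $c_{ji}$ be the value of $c$ on the vector from $j$ to $i$, or 0 if $i$ is dedicated. Give integer indices to the orders and the dedicated services as well. For services $i\ne i'$, let $\prec_{ii'}$ sort the orders that both can carry lexicographically by the key

$$\big(c_{ji}-c_{ji'},\ j\,(i-i')\big).$$

**Definition 1.** A plan is *regular* if the following hold.

- **(R1)** There are at most $n$ legs, and they form a forest. Convoys of the same service have the same type.
- **(R2)** The drawn legs meet only in common endpoints.
- **(R3)** If $j$ has a leg on service $i$, another order $j'$ has a leg on a service $i'\ne i$, and both services can carry both orders, then $j\prec_{ii'}j'$.

Duplication preserves regularity.

**Lemma 1.** *There is a regular plan of cost at most $(1+\delta)\mathrm{OPT}$ with at most one convoy per service.*

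*Proof.* Round each positive $y_i$ of an optimal solution up to a convoy size. This loses a factor of at most $1+\delta$. Over the transportation polytope given by (2), (3) and $\mathbf x\ge0$, minimize first $\sum c_{ji}x_{ji}$ and then $\sum ji\,x_{ji}$. Take an optimal vertex. It is integral and has acyclic support, which gives (R1).

In the situation of (R3), exchange one unit of $j$ on $i$ with one unit of $j'$ on $i'$. The pair of objectives changes by the key of $j'$ minus the key of $j$. This vector is nonzero, so by optimality it is lexicographically positive.

Suppose that two legs cross at a point $z$. Both services dominate $z$ and $z$ dominates both orders, so the same exchange is feasible. The function $c$ is additive along a segment. By the Cauchy–Schwarz inequality, $c(u+u')<c(u)+c(u')$ for nonparallel $u$ and $u'$. The exchange therefore lowers the first objective, a contradiction. General position now gives (R2). □

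# 4 Plans of Small Width

In this section we show that some nearly optimal plan can be built from parts that have short descriptions and share few orders and convoys.

Add to the sites all points where a vertical line through a site meets a line through two sites. A *basic line* passes through two points of this enlarged set. A set of orders is *$D$-simple* if there are at most $D$ basic lines such that membership depends only on the position of an order (on, or to either side of) each line.

There are $n^{O(D^2)}$ such sets, and they can be enumerated. A single order is 2-simple. A Boolean combination of a $D$-simple and a $D'$-simple set is $(D+D')$-simple.

For a set $S$ of legs, the *boundary* $\partial S$ consists of the orders and convoys with one leg in $S$ and another outside $S$. Let $J(S)$ be the set of orders with all their legs in $S$.

**Definition 2.** A plan has *width* at most $D$ if its legs are the leaves of a rooted binary tree in which, for every node, the set $S$ of legs below it has $|\partial S|\le D$ and $J(S)$ is $D$-simple.

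We identify a node with its set of legs. Empty nodes and nodes with one child are suppressed.

## 4.1 Fixed number of modes

We state the construction for a subset of the legs, since it is needed again in Section 4.2.

**Lemma 2.** *Let $E$ be a nonempty set of legs of a regular plan. Suppose that their convoys belong to distinct services, and that every domination chain among these services has at most $g$ members, where $g\ge1$. Then $E$ is the leaf set of a binary tree in which every node $S$ has an $O(g)$-simple set $R$ such that, with $O(g)$ exceptions:*

- *each convoy has all or none of its legs from $E$ in $S$;*
- *each order has all its legs from $E$ in $S$ if it belongs to $R$, and none otherwise.*

*Proof.* Draw the enclosing triangle, the sites of the orders and scheduled services of $E$, and the scheduled legs. From each site other than a corner, draw a vertical segment upward until it meets a leg or the enclosing triangle. Make the meeting points vertices, and triangulate without adding further vertices.

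Fix a corner as the root, and give every other vertex one outgoing edge as follows.

- An order or a service takes its vertical segment.
- A vertex inside a leg follows that leg toward its service.
- A vertex on the enclosing triangle follows it clockwise.

Height increases until the enclosing triangle is reached, so these edges form a spanning tree. Each service on a path to the root dominates the preceding one. Hence the path consists of $O(g)$ straight parts.

The edges outside this tree form a spanning tree of the dual graph, which we root at the outer face. Every triangle has at most two children. The triangles in its subtree fill the fundamental cycle $\Gamma$ of the edge to its parent. This cycle is a simple polygon with $O(g)$ sides, all on basic lines.

Assign each leg to a triangle that has its order as a corner and, for a scheduled leg, has a side on the leg. Let $S$ consist of the legs assigned inside $\Gamma$, and let $R$ consist of the orders inside $\Gamma$.

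Only $O(g)$ sites lie on $\Gamma$. Each straight part of $\Gamma$ is a portion of a leg, a portion of the outer boundary, or a single edge of the triangulation. It therefore meets the relative interiors of at most two legs. Declare exceptional the orders and convoys that lie on $\Gamma$ or at an end of such a leg.

Any other order lies strictly on one side of $\Gamma$, together with all triangles around it. Any other scheduled convoy lies strictly on one side, together with the interiors of its legs and the triangles along them. A dedicated convoy has only one leg. Thus $S$ has the required property.

To obtain a binary tree, at each triangle first unite the sets of its children and then add its own legs one at a time. These legs involve at most three orders and three scheduled convoys, so the intermediate sets also have the property. □

Applying Lemma 2 with $g=m$ to the plan of Lemma 1 gives the following result.

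**Theorem 2.** *There is a regular plan of cost at most $(1+\delta)\mathrm{OPT}$ and width $O(m)$.*

## 4.2 Arbitrary timetables

We use two standard facts (Cygan et al. 2015, Chapter 7). A planar graph on $N$ vertices has treewidth $O(\sqrt N)$. A graph of treewidth $w$ with nonnegative vertex weights has at most $w+1$ vertices whose removal leaves no component with more than half of the total weight.

**Theorem 3.** *There is a regular plan of cost at most $(1+\delta)^2\mathrm{OPT}$ and width $O(\delta^{-2}\log^5n)$.*

*Proof.* Let $\rho=\lceil \kappa\delta^{-2}\log^4n\rceil$ for a sufficiently large constant $\kappa$. We split the legs of the plan of Lemma 1 recursively. In a current set $E$, the convoys belong to distinct services, and each scheduled convoy is either *free* or *pinned*. Free convoys have all their legs in $E$, and pinned convoys are never duplicated. Initially all scheduled convoys are free.

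Let $F$ be the set of free convoys of $E$, let $N=|F|$, and let $e(F)$ be their cost. If $N\le\rho$, we stop. Otherwise we proceed in three steps.

*Step 1: sampling.* Consider the probability distribution

$$\omega(p)=\frac1{2N}+\frac{e_p}{2e(F)},\qquad p\in F.$$

Each segment between two sites defines the set of free convoys with a leg crossing it. Each triangle of sites defines the set of free convoys in its interior. There are at most $n^3$ such sets. A set of measure above $\gamma=4\ln n/\rho$ is missed by $\rho$ independent samples with probability at most $n^{-4}$. Hence some $Z\subseteq F$ with $|Z|\le\rho$ meets every one of these sets whose measure exceeds $\gamma$.

Triangulate the enclosing triangle so that the legs of $Z$ are edges and their endpoints are the only inner vertices. No edge is crossed by a leg of $Z$, and no triangle has a convoy of $Z$ in its interior. Thus the set defined by any edge or triangle has measure at most $\gamma$.

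*Step 2: separating.* Let $G$ be the graph on the triangles in which two are adjacent if they share an edge that is not a leg of $Z$. It is planar, and it is connected because these legs form a forest.

If the triangulation has $\nu$ vertices, it has $2\nu-5$ triangles and $3\nu-9$ inner edges. The forest has at most $\rho$ components and hence at least $\nu-3-\rho$ edges. So $G$ is a tree plus at most $\rho$ edges. Deleting leaves and suppressing vertices of degree two reduces it to a planar multigraph with at most $2\rho$ vertices. Reversing these operations does not raise the treewidth above the maximum of 2 and its previous value. Thus $G$ has treewidth $O(\sqrt\rho)$.

We obtain a set $X$ of $O(\sqrt\rho)$ triangles such that each component of $G-X$ contains at most $N/2$ convoys of $F\setminus Z$. Group the components into two classes, each containing at most $2N/3$ of these convoys. Let $\Omega$ be the union of the triangles in the first class.

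The polygonal boundary of $\Omega$ consists of sides of triangles in $X$, outer sides, and legs of $Z$. It has even degree at every vertex. Hence an order with exactly one leg on this boundary is a corner of a triangle in $X$. Orders with two or more legs on it account for at most $2\rho$ legs, since the legs form a forest with at most $\rho$ convoys. So $\Omega$ has $O(\rho)$ sides.

*Step 3: splitting.* Assign each leg of $E$ to a closed triangle containing its order and, if the leg is scheduled, an initial portion of the leg. Let $E_1$ consist of the legs assigned to triangles of $\Omega$, and let $E_2=E\setminus E_1$. Pin the convoys of $Z$. Duplicate each other free convoy that has legs in both sets, giving one copy to each.

Apart from the $O(\rho)$ orders on the boundary of $\Omega$, the position of an order determines which set receives its legs. By (R2), a convoy of $F\setminus Z$ has all its legs on its own side unless one of them crosses a side of a triangle in $X$.

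The convoys that have such a leg or lie inside a triangle of $X$ have measure at most $4|X|\gamma=O(\log n/\sqrt\rho)$. Consequently, each of $E_1$ and $E_2$ has at most $3N/4$ free convoys, and duplication costs $O(\log n/\sqrt\rho)\,e(F)$.

The recursion has depth $O(\log n)$, and sets at the same depth have disjoint sets of free convoys. The cost therefore grows by a factor of at most

$$\big(1+O(\log n/\sqrt\rho)\big)^{O(\log n)}\le1+\delta.$$

For each set $E$ in the recursion, $\partial E$ contains only pinned convoys and orders on the boundaries of the regions used above $E$. These regions also determine $J(E)$, up to those orders. Hence $|\partial E|=O(\rho\log n)$ and $J(E)$ is $O(\rho\log n)$-simple. A set at which the recursion stops has $O(\rho\log n)$ scheduled convoys, and Lemma 2 with $g=O(\rho\log n)$ completes the tree below it. □

# 5 The Dynamic Program

Theorem 1 follows from Theorems 2 and 3 and the next result.

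**Theorem 4.** *Suppose that a regular plan $P$ of width at most $D$ exists. Given only the instance, $D$ and $\delta$, one can find a feasible solution of cost at most $(1+\delta)e(P)$ in time $n^{2^{O(1/\delta)}D^2}$.*

The difficulty is that a shared convoy can divide its capacity in exponentially many ways. For example, suppose that an expensive truck of capacity $10^9$ carries weight $10^9-40$ that no cheap truck can take. Rounding this load to a few digits loses all information about the remaining 40 units, which may save many cheap trucks.

We therefore write a load as the exact weight of a describable set of orders plus a correction with few digits. Room for rounding the correction is created by moving a small part of the load to one cheap truck.

## 5.1 States and transitions

Let $h=\lceil9/\delta\rceil$ and $K=160\cdot2^hD$. A number is *short* if it equals $z2^\tau$ for integers $|z|\le8n^4$ and $|\tau|\le3n$. Let $\lambda_j(\theta)$ be the largest capacity of a convoy type that can carry $j$ and costs less than $\theta$, or 0 if there is none. We write $d(W)=\sum_{j\in W}d_j$, and similarly for other sums.

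A *state* is a pair $(q,V)$ of nonnegative vectors. Here $q_j$ is the weight of order $j$ still to be shipped, and $V_i$ is prepaid capacity on service $i$. We allow only states of the following form.

- **(S1)** For some $4D$-simple set $R$ and some set $B$ of at most $2K$ orders, $q_j=d_j$ on $U=R\setminus B$, $q_j$ is short on $B$, and $q_j=0$ elsewhere.
- **(S2)** The vector $V$ vanishes outside a set $H$ of at most $K$ services. For $i\in H$, the value $V_i$ is $d(W)$ plus at most $K+1$ short numbers. The set $W$ consists of the orders $j\in U$ such that
  - (a) $i$ can carry $j$;
  - (b) $j\in Q_{i'}$ for every $i'\in H\setminus\{i\}$ that can carry $j$;
  - (c) $\lambda_j(\theta)\le v$.

In (S2), $Q_{i'}$ is a possibly empty initial segment of $\prec_{ii'}$. These segments and the numbers $\theta$ and $v$ are chosen separately for each $i$. Condition (c) defines only $O(n^3/\delta)$ different sets, so there are $n^{O(K^2)}$ states. The pair $(d,0)$ is one of them.

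A *transition* from $(q,V)$ buys a collection $A$ of at most $21K$ convoys and names between zero and five successor states $(q^a,V^a)$. Let $C(A)$ be the vector of capacities bought. The transition is *valid* if

$$V+C(A)-\sum_aV^a$$

is nonnegative and suffices to ship the weights $\big(q-\sum_aq^a\big)^+$, with fractional loads allowed. This is checked by a maximum flow computation.

Starting from $f_0=\infty$, the algorithm computes

$$f_{s+1}(q,V)=\min\Big\{e(A)+\sum_af_s(q^a,V^a)\Big\},$$

where the minimum is over valid transitions. It returns the convoys bought in attaining $f_{n+1}(d,0)$. The running time is $n^{O(K^2)}$.

By induction, the convoys bought for a state, together with $V$, can ship $q$. At $(d,0)$ all weights and capacities are integers, so integer loads exist. It remains to prove that $f_{n+1}(d,0)\le(1+\delta)e(P)$. The constructions below are used only in this proof.

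## 5.2 Decomposing the plan by cost

For $\sigma\in\{0,\dots,h-1\}$ and integers $b$, let $\theta_b=2^{\sigma+hb}$. A convoy $p$ and its legs are in *band* $b$ if $\theta_b\le e_p<\theta_{b+1}$, and we then write $\theta(p)=\theta_b$. As $\sigma$ varies, $\theta(p)$ runs through $h$ distinct powers of two that do not exceed $e_p$. We can thus fix $\sigma$ so that

$$\Theta:=\sum_{p\in P}\theta(p)\le\frac2h\,e(P). \tag{5}$$

A *piece* is a set $S=X\setminus X'$, where $X$ is a node of the tree of $P$ and $X'$ is empty or a proper descendant of $X$. Boundaries always refer to $P$. We have

$$\partial S\subseteq\partial X\cup\partial X',\qquad J(S)=J(X)\setminus\big(J(X')\cup\partial X'\big).$$

Hence $|\partial S|\le2D$ and $J(S)$ is $4D$-simple.

**Lemma 3.** *A piece with $N\ge2$ marked legs can be partitioned into at most five pieces, each with at most $N/2$ marked legs.*

The proof is in Appendix A. We use this lemma to split the set of all legs recursively. Let $N_b(S)$ be the number of convoys of $P$ in bands at least $b$ that have a leg in $S$.

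- If at most $K$ convoys of $P$ have a leg in $S$, then $S$ is terminal and we set $b(S)=-\infty$.
- Otherwise let $b(S)$ be the largest $b$ with $N_b(S)>K$. Mark one leg in $S$ for each convoy counted by $N_{b(S)}(S)$, and split $S$ by Lemma 3. Duplicate each current convoy of band at most $b(S)$ that has legs in several parts, giving one copy to each of these parts.

Let $P'$ be the plan after all duplications. A leg of $S$, and its convoy in $P'$, are *listed in $S$* if their band exceeds $b(S)$. The other legs of $S$ are *unlisted*.

The value $b(S)$ does not increase from a piece to its parts. By induction, when $S$ is reached, each current convoy of band at most $b(S)$ that meets $S$ has all its legs in $S$. It follows that at most $K$ convoys are listed in a piece, and that a listed convoy is not duplicated again. Each convoy of $P'$ is first listed in a unique piece, which contains all its legs.

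**Lemma 4.** *Summing over the nonterminal pieces, $\sum_S\theta_{b(S)+1}\le\Theta/(20D)$.*

This is also proved in Appendix A. A split of $S$ adds at most $10D$ copies, each of cost below $\theta_{b(S)+1}$. Therefore

$$e(P')\le e(P)+\frac\Theta2,\qquad\sum_{p\in P'}\theta(p)\le\frac{3\Theta}2. \tag{6}$$

## 5.3 The state of a piece

We first create slack. For each leg of $P'$ let

$$s_{jp}=\min\{x_{jp},\ \lambda_j(\theta(p))\}.$$

For each convoy $p$ choose a leg maximizing $s_{jp}$. Let $u_p$ be the largest power of two not exceeding this maximum, or 0 if the maximum is 0. If $u_p>0$, we move $u_p$ units of the chosen leg to a *relief convoy* of cost below $\theta(p)$.

Let $\bar x$ denote the loads remaining on the legs, while $x$ continues to denote the full loads. There are at most $n$ legs and $s_{jp}\le2u_p$, so

$$\sum_j\Big(\bar x_{jp}+\frac{s_{jp}}{2n}\Big)\le C_p. \tag{7}$$

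An order with a leg in a piece $S$ is *plain* if it belongs to $J(S)$ and has at most one listed leg. Otherwise it is *special*. Since the legs form a forest, at most $K$ orders have two or more listed legs. Hence there are at most $2D+K\le2K$ special orders. An order that is plain in a part is also plain in the parent piece.

For a plain order set $q_j(S)=d_j$. For a special order, take the sum of the full loads of its unlisted legs in $S$. Round this sum down to a multiple of the largest power of two not exceeding the largest of these loads, and call the result $q_j(S)$. If there is no unlisted leg, or if $j$ has no leg in $S$, set $q_j(S)=0$.

The rounded values are short, so (S1) holds with $R=J(S)$ and with $B$ the set of special orders. The amount lost in rounding fits on one further convoy of the type that carries the largest unlisted load. We call this convoy the *top-up* of $j$ in $S$.

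Let $L_i(S)$ be the set of listed legs of plain orders on service $i$, and let $\eta_a=a/(2n^2)$. The next lemma is the key step.

**Lemma 5.** *There is a vector $V(S)$ satisfying (S2) such that, for every service $i$ and $L=L_i(S)$,*

$$\bar x(L)+\eta_{|S|-1}\,s(L)\ \le\ V_i(S)\ \le\ \bar x(L)+\eta_{|S|}\,s(L). \tag{8}$$

*Proof.* Let $H$ be the set of services of the listed convoys. Outside $H$, the set $L$ is empty and we take $V_i(S)=0$. Fix $i\in H$, and let $\theta$ be the common value of $\theta(p)$ for its convoys. Write $\lambda_j=\lambda_j(\theta)$.

Let $Q_{i'}$ be the shortest initial segment of $\prec_{ii'}$ that contains every order with a leg in $L$ that $i'$ can carry. Let $W_0$ be the set of plain orders satisfying (a) and (b). It contains every order with a leg in $L$.

Suppose that a plain order $j'$ satisfies (a) and has its listed leg on a service $i'\ne i$. Then $j'$ has no leg in $L$. By (R3) it comes after all orders used to define $Q_{i'}$, so $j'\notin W_0$. Thus an order of $W_0$ has only unlisted legs, except for at most one leg in $L$.

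For $j\in W_0$, let $x_j$ be its full load in $L$, possibly zero. Every unlisted leg belongs to a convoy of cost below $\theta$, so

$$0\le d_j-x_j\le n\lambda_j.$$

Let $v$ be the largest value of $s$ on $L$, or 0 if $L$ is empty. Put $W=\{j\in W_0:\lambda_j\le v\}$. For $j\in W$ we have $|d_j-x_j|\le nv$. For $j\in W_0\setminus W$, the inequality $\min\{x_j,\lambda_j\}\le v$ forces $x_j\le v$. Hence

$$|x(L)-d(W)|\le n^2v.$$

Also, $\bar x(L)=x(L)-u$, where $u$ is a sum of at most $K$ of the short numbers $u_p$.

If $v=0$, take $V_i(S)=d(W)-u$. Otherwise $1\le v\le2^n$. The interval in (8) has length at least $v/(2n^2)$ and lies within distance $2n^2v$ of $d(W)-u$. Choose $\tau$ with $v/(4n^2)<2^\tau\le v/(2n^2)$. The interval then contains $d(W)-u+z2^\tau$ for some integer $|z|\le8n^4$. This number has the form required by (S2). □

## 5.4 Proof of Theorem 4

We give a valid transition from the state of each piece $S$ to the states of its parts $S_a$. A terminal piece has no successors. We treat $(d,0)$ as the state of an additional initial piece, in which nothing is listed and every order is plain. Its only successor is the piece of all legs.

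Call a leg of $S$ *open* if it is unlisted or belongs to a plain order. A leg that is open in a part is open in the parent. A leg is *settled* at the transition from $S$ if it is open in $S$ and in none of its parts. Every leg is settled exactly once.

At the transition from $S$ we buy the following.

1. The convoys first listed in a part.
2. The relief convoys of the settled legs.
3. The top-up of each special order $j$ in each part $S_a$ where it has an unlisted leg. We omit it if $j\in J(S_a)$, the order $j$ is special in $S$, and its unlisted legs are the same in $S$ and $S_a$.

These are at most $5K+6K+10K=21K$ convoys.

*Validity.* If a top-up of $j$ is omitted, then $q_j(S)=q_j(S_a)$ and no weight of $j$ must be shipped in this transition. For any other order, let $o_j(S)$ be the full load of its open legs in $S$. Since $q_j(S)\le o_j(S)$,

$$q_j(S)-\sum_aq_j(S_a)\ \le\ x(\text{settled legs of }j)+\sum_a\big(o_j(S_a)-q_j(S_a)\big).$$

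The top-ups carry the last sum, and the relief convoys carry $x-\bar x$ on the settled legs. It remains to provide, on each service $i$, the capacity

$$\sum_aV_i(S_a)+\bar x(\text{settled legs on }i). \tag{9}$$

The sets $L_i(S_a)$ and the set of settled legs on $i$ are disjoint, and their legs are open in $S$. Each of these legs either lies in $L_i(S)$ or belongs to a convoy first listed in a part.

By the upper bound in (8), a leg of the first kind contributes at most $\bar x+\eta_{|S|-1}s$ to (9), because the parts are smaller than $S$. By the lower bound in (8), $V_i(S)$ covers these contributions. The initial piece has no legs of this kind. A leg of the second kind contributes at most $\bar x+s/(2n)$, which its convoy covers by (7). The transition is therefore valid.

*Cost.* By (6), items 1 and 2 cost at most $e(P)+2\Theta$ over all transitions.

A split of $S$ buys at most $10D$ top-ups for orders in the boundaries of its parts. Each costs less than $\theta_{b(S)+1}$, so by Lemma 4 they cost at most $\Theta/2$ in total.

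Consider the remaining top-ups of an order $j$. They are bought in pieces that contain all legs of $j$ and list at least two of them. These pieces are nested, and the set of unlisted legs of $j$ shrinks between consecutive purchases. Legs are listed a whole band at a time, so the highest unlisted band of $j$ strictly decreases.

This band is always below $\beta_j$, the second highest band among the legs of $j$, counted with multiplicity. These top-ups therefore cost at most

$$\theta_{\beta_j}+\theta_{\beta_j-1}+\cdots\le2\theta_{\beta_j}.$$

Root each tree in the forest of legs of $P$. At least one of the two highest legs of $j$ leads to a child convoy $p$, and $\theta(p)\ge\theta_{\beta_j}$. Different orders have different children, so these top-ups cost at most $2\Theta$ over all orders.

By (5), the total cost is at most

$$e(P)+\frac92\Theta\le\Big(1+\frac9h\Big)e(P)\le(1+\delta)e(P).$$

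Pieces strictly shrink, so no sequence of transitions has length above $n+1$. This proves Theorem 4, and with it Theorem 1. □

# 6 Hard Cases

The next theorem shows that the running time in Theorem 1 cannot be made polynomial in $1/\epsilon$, already for two modes.

**Theorem 5.** *Unless P = NP, the two-mode problem with unequal capacities has no fully polynomial-time approximation scheme. This holds even if every truck costs 1, each mode has a constant lead time, and there are no dedicated services.*

*Proof.* Take a PARTITION instance with positive integers $a_1,\dots,a_N$ of sum $2B$. Let $l=N+1$ and $M=(N+2)(2B+1)+1$. We allow negative days, which can be removed by a shift.

For each $k=1,\dots,N$, create the following.

- Two standard services of index $k$, with lead time $l$ and capacity $M^k+a_k$. The left one leaves on day $-k$ and the right one on day $k$.
- A left order with window $[-k,l-k]$ and a right order with window $[k,l+k]$, each of weight $a_k$.
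- A long order with window $[-k,l+k]$ and weight $M^k$.

Add two fast services of lead time 1 and capacity $B+1$, leaving on days $-1$ and $l$. Add two orders of weight 1 with windows $[-1,0]$ and $[l,l+1]$.

A left order can use only its own left service and the first fast service. A right order can use only its own right service and the second fast service. Long order $k$ can use no standard service of index above $k$.

Suppose that $N+2$ trucks suffice. The unit orders force a truck on each fast service. Since $(N+2)(M^{k-1}+2B)<M^k$, long order $k$ forces a truck of index $k$. This accounts for all trucks. For each $k$, the order on the unused side must travel on the corresponding fast truck. Each fast truck has room for weight $B$, so we obtain a partition.

Conversely, a partition determines which side to use for each $k$. The chosen truck carries long order $k$ and the order on its own side, and the fast trucks carry the rest. A solution within a factor $1+1/(N+3)$ of optimal thus decides PARTITION. □

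With many modes, the problem also contains a standard geometric covering problem. In *weighted octant cover*, points in $\mathbb R^3$ must be covered at minimum cost by given sets of the form $(-\infty,\alpha]\times(-\infty,\beta]\times(-\infty,\gamma]$.

**Proposition 1.** *Weighted octant cover with positive integer costs reduces to (1)–(4) with no loss in the approximation ratio.*

*Proof.* Replace coordinates by ranks in $\{1,\dots,N\}$, where $N$ counts the points and octants. Let $E$ be the total cost of all octants, and let $M=NE+1$. A point $(\alpha,\beta,\gamma)$ becomes an order with window $[\alpha,2N+1-\beta]$ and weight $M^\gamma$. An octant becomes a service of the same cost that leaves on day $\alpha$, arrives on day $2N+1-\beta$, and has capacity $NM^\gamma$.

A cover gives a solution of equal cost. A solution of cost at most $E$ has at most $E$ trucks. Its trucks with third coordinate below $\gamma$ have total capacity less than $M^\gamma$, so every order uses a service whose octant contains its point. A solution of cost above $E$ can be replaced by the cover that uses all octants. □

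The best published scheme that we know for this special case is also quasi-polynomial. It follows from the result of Mustafa et al. (2015) for halfspaces in $\mathbb R^3$. We have not settled whether (1)–(4) has a PTAS for unrestricted timetables, or whether Theorem 1 extends to a limited supply of trucks.

# A Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let the piece be $X\setminus X'$. Let $Y$ be a lowest node in the subtree of $X$ that contains more than $N/2$ marks. It is not a leaf, and it is not contained in $X'$. Its children $Y_1$ and $Y_2$ each contain at most $N/2$ marks.

Case 1: $X'$ is empty or lies below $Y$. Use the parts $X\setminus Y$, $Y_1\setminus X'$ and $Y_2\setminus X'$.

Case 2: $X'$ is nonempty and disjoint from $Y$. Let $Z$ be their lowest common ancestor, with children $Z_1\supseteq X'$ and $Z_2\supseteq Y$. Use the parts $X\setminus Z$, $Z_1\setminus X'$, $Z_2\setminus Y$, $Y_1$ and $Y_2$.

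In both cases we discard empty parts. Every remaining part is a piece that lies in $Y_1$, lies in $Y_2$, or avoids $Y$. It therefore has at most $N/2$ marks. □

*Proof of Lemma 4.* Fix a band $b$, and consider a split of $S$ into parts $S_a$. A convoy that meets several parts belongs to the boundary of each of them. Hence

$$\sum_aN_b(S_a)\le N_b(S)+10D. \tag{10}$$

If $b=b(S)$, a convoy counted in $N_b(S_a)$ has its marked leg in $S_a$ or belongs to $\partial S_a$. In this case

$$N_b(S_a)\le N_b(S)/2+2D. \tag{11}$$

Let $\Phi_b$ be the sum of $\big(N_b(S)-3K/4\big)^+$ over the current pieces. We examine the effect of a split on $\Phi_b$.

Case 1: at least two parts have $N_b(S_a)>3K/4$. By (10), $\Phi_b$ falls by at least $3K/4-10D\ge K/4$.

Case 2: at most one part has $N_b(S_a)>3K/4$. Then $\Phi_b$ does not increase, since $N_b(S_a)\le N_b(S)$. If $b=b(S)$, then $N_b(S)>K$, and (11) shows that $\Phi_b$ falls by at least $\min\{K/4,\ K/2-2D\}=K/4$.

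Let $n_b$ be the number of convoys of $P$ in bands at least $b$. Initially $\Phi_b\le n_b$, so at most $4n_b/K$ splits have $b(S)=b$. Therefore

$$\sum_S\theta_{b(S)+1}\le\frac4K\sum_bn_b\theta_{b+1}=\frac{4\cdot2^h}K\sum_{p\in P}\ \sum_{b:\ \theta_b\le\theta(p)}\theta_b\le\frac{8\cdot2^h}K\,\Theta=\frac{\Theta}{20D}.\qquad\square$$
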